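# Convex Hull Formulations for Sliding-Window Sums of Mixed-Integer Multilinear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sums of mixed-integer multilinear functions (MIMFs) over all windows of $k$ consecutive indices out of $n$, on a positive box whose upper and lower bounds have a common ratio. For nonnegative coefficients, the convex hull has a linear formulation of polynomial size. For coefficients of arbitrary sign, we prove that the smallest formulation has worst-case size $2^{\Theta(\log n+\min\{k,\,(n/k)\log k\})}$. This size rises and then falls as the windows grow, with maximum $2^{\Theta(\sqrt{n\log n})}$. The lower bound is unconditional. Under the Exponential Time Hypothesis, the exponent $\sqrt{n\log n}$ is also optimal for minimizing such sums.

## 1 Introduction

Global solvers usually relax a sum of nonconvex terms one term at a time. Nagarajan, Sundar, Hijazi and Bent [1] developed disjunctive formulations for a single MIMF and tested them on the function $\sum_i\prod_{j=i}^{i+k-1}x_jz_j$, with bounds $\boldsymbol u=10\boldsymbol\ell>\boldsymbol 0$. They note that relaxing each term separately need not give the convex hull of a sum. This article asks how large an exact formulation of their test function must be, and what changes when some of its plus signs become minus signs.

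**Notation.** Vectors are written in boldface and logarithms are in base 2. For an index set $W$, let $y(W)=\sum_{j\in W}y_j$. The *size* of a linear formulation is its number of inequalities. The extension complexity $\operatorname{xc}(P)$ is the least size of a formulation that projects onto the polytope $P$. It is at least $\dim P$, and it does not increase on passing to a face or an affine image.

Fix $2\leqslant k\leqslant n$, $r>1$, $\boldsymbol\ell>\boldsymbol 0$ and $\boldsymbol u=r\boldsymbol\ell$. For $1\leqslant i\leqslant n-k+1$, define

$$W_i=\{i,\dots,i+k-1\},\qquad \varphi_i(\boldsymbol x,\boldsymbol z)=\prod_{j\in W_i}x_jz_j,\qquad \Phi_{\boldsymbol c}=\sum_i c_i\varphi_i .$$

With $(\boldsymbol x,\boldsymbol z)$ ranging over $[\boldsymbol\ell,\boldsymbol u]\times\{0,1\}^n$, the graph of all the terms and the graph of one sum are

$$X=\{(\boldsymbol x,\boldsymbol z,\widehat{\boldsymbol\varphi}):\widehat\varphi_i=\varphi_i(\boldsymbol x,\boldsymbol z)\ \forall i\},\qquad X_{\boldsymbol c}=\{(\boldsymbol x,\boldsymbol z,\widehat\Phi):\widehat\Phi=\Phi_{\boldsymbol c}(\boldsymbol x,\boldsymbol z)\}.$$

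Our goal is to show that $\operatorname{xc}(\operatorname{conv}(X))$ and $\max_{\boldsymbol c}\operatorname{xc}(\operatorname{conv}(X_{\boldsymbol c}))$ are both $2^{\Theta(\mu+\log n)}$, where

$$\mu=\min\Big\{k,\ \frac nk\log k\Big\}.$$

**Term-wise Formulations:** Substitute $x_j=\ell_j(1+(r-1)y_j)$. By multilinearity [2], the vertices of both hulls correspond to the binary vectors $(\boldsymbol y,\boldsymbol z)$. At a vertex,

$$\varphi_i=\Big(\prod_{j\in W_i}\ell_j\Big)\,r^{y(W_i)}\ \text{ if } z(W_i)=k,\qquad \varphi_i=0\ \text{ otherwise.}\tag{1}$$

The formulation $\mathfrak F^\lambda$ of [1] uses $2^k$ multipliers per term. On our boxes, the envelopes of a single product of continuous variables are known explicitly [3, 4]. Its hull has a formulation of size $O(k^2)$ [5, Proposition 2.1].

**Formulations for Sums:** Recording the last $k-1$ pairs $(y_j,z_j)$ while moving along the indices gives a network formulation of $\operatorname{conv}(X)$ of size $O(n4^k)$. This is the usual treewidth bound [6]. For boxes with zero lower bounds much more is true. The windows form a $\beta$-acyclic hypergraph, so the theorem of Del Pia and Khajavirad [7] gives size $O(nk)$ for all signs. Our result shows that polynomial size is lost on every box $[1,r]^n$, even for intervals of a single length.

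**Lower Bounds:** By Yannakakis's theorem [8], $\operatorname{xc}(P)$ is the nonnegative rank of the slack matrix of $P$. Any matrix of slacks of valid inequalities at points of $P$ has nonnegative rank at most $\operatorname{xc}(P)+1$. Aboulker et al. [9] obtained tight bounds for correlation polytopes of grids by simulating wires and crossings on a face, and we follow that general strategy. Our hard matrix is due to Göös, Jain and Watson [10]. To our knowledge, no superpolynomial lower bound was known for $\operatorname{conv}(X)$, and no upper bound $2^{o(n)}$ valid for all $k$.

## 2 Disjunctive formulation $\mathfrak F^{fold}$

We first present a formulation that becomes smaller as the windows become longer. Fold the indices into $m=\lceil n/k\rceil$ rows of length $k$, writing $y_{a,t}=y_{(a-1)k+t}$ and padding the last row with zeros. The *height* of row $a$ after column $t$ is $h_a(t)=y_{a,1}+\dots+y_{a,t}$, with $h_a(0)=0$ for every $a$. For $0\leqslant t<k$,

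$$y(W_{(a-1)k+t+1})=h_a(k)+h_{a+1}(t)-h_a(t).\tag{2}$$

The same identity holds for $\boldsymbol z$. Let $\boldsymbol s(t)\in S=\{0,\dots,k\}^{2m}$ list the heights of $\boldsymbol y$ and $\boldsymbol z$ after column $t$. We take a disjunction over the row totals $\boldsymbol\sigma=\boldsymbol s(k)$.

Form a network with nodes $(\boldsymbol\sigma,t,\boldsymbol s)\in S\times\{0,\dots,k\}\times S$, sources $(\boldsymbol\sigma,0,\boldsymbol 0)$ and sinks $(\boldsymbol\sigma,k,\boldsymbol\sigma)$. Join $(\boldsymbol\sigma,t-1,\boldsymbol s)$ to $(\boldsymbol\sigma,t,\boldsymbol s+\boldsymbol\delta)$ by an arc $e$ whenever $\boldsymbol\delta\in\{0,1\}^{2m}$ vanishes at the padded positions of column $t$. Label this arc by a vector $\boldsymbol p_e$ in the space of $X$, with the following coordinates:

- the values of $\boldsymbol x$ and $\boldsymbol z$ in column $t$, as specified by $\boldsymbol\delta$;
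- the values of the terms whose windows start in column $t$, computed from $\boldsymbol\sigma$ and $\boldsymbol s$ by (1) and (2);
- zero elsewhere.

We now define

$$\widehat X=\Big\{\sum_e\lambda_e\boldsymbol p_e:\ \boldsymbol\lambda\geqslant\boldsymbol 0\text{ is a flow of total value 1 from the sources to the sinks}\Big\}.$$

**Theorem 2.1.** $\operatorname{conv}(X)=\widehat X$, *and this formulation has size* $2^{O((n/k)\log k)}$.

*Proof.* The source–sink paths correspond bijectively to the binary vectors $(\boldsymbol y,\boldsymbol z)$. By (1) and (2), the labels along a path add up to the corresponding vertex of $\operatorname{conv}(X)$.

$\boxed{\operatorname{conv}(X)\subseteq\widehat X}$ The set $\widehat X$ is convex, and sending the flow along a single path produces any given vertex.

$\boxed{\widehat X\subseteq\operatorname{conv}(X)}$ The network is acyclic, so every flow of value 1 is a convex combination of paths.

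Finally, there are at most $k\,4^m(k+1)^{4m}$ arcs, and $m\leqslant 2n/k$. ∎

The passage from a dynamic program to a flow formulation is standard [11].

### 2.1 Disjunctive formulation $\mathfrak F^{seg}$

For $\boldsymbol c\geqslant\boldsymbol 0$, which includes the test function of [1], known tools combine to give polynomial size. We cut the indices into segments at the zeros of $\boldsymbol z$.

For $0\leqslant p<q\leqslant n+1$, let $Z^{pq}$ consist of the points $(\boldsymbol x,\boldsymbol z,\widehat\Phi)$ such that

$$x_j\in[\ell_j,u_j]\ \ (p<j\leqslant\min\{q,n\}),\qquad z_j=1\ \ (p<j<q),\qquad \widehat\Phi=\sum_{W_i\subseteq(p,q)}c_i\prod_{j\in W_i}x_j,$$

with all other coordinates zero. Let $\widehat Z^{pq}$ be the relaxation in which each product is replaced by its own convex hull. Consider the acyclic network with all arcs $(p,q)$, and define

$$\widehat Z=\Big\{\sum_{p<q}\boldsymbol w_{pq}:\ \boldsymbol w_{pq}\in\lambda_{pq}\widehat Z^{pq},\ \ \boldsymbol\lambda\text{ is a unit flow from }0\text{ to }n+1\Big\}.$$

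Homogenizing the formulations of [5], as in [12, 13], describes $\widehat Z$ by $O(n^3k^2)$ linear inequalities.

**Theorem 2.2.** *If* $\boldsymbol c\geqslant\boldsymbol 0$, *then* $\operatorname{conv}(X_{\boldsymbol c})=\widehat Z$.

*Proof.* We first show that $\widehat Z^{pq}=\operatorname{conv}(Z^{pq})$. Given $\boldsymbol y\in[0,1]^n$, take $U$ uniform on $[0,1)$ and set

$$Y_j^+=\mathbb 1[U<y_j],\qquad Y_j^-=\lfloor U+y_1+\dots+y_j\rfloor-\lfloor U+y_1+\dots+y_{j-1}\rfloor .$$

These are the threshold rounding behind supermodular envelopes [3] and systematic sampling [14]. Both are binary random vectors with mean $\boldsymbol y$.

Among all such vectors, $\boldsymbol Y^+$ maximizes $\mathbb E\prod_{j\in A}Y_j$ for every set $A$. Expanding $\prod_{j\in W_i}(1+(r-1)Y_j)$ shows that it maximizes $\mathbb E\,r^{Y(W_i)}$ for every $i$. The sum $Y^-(W_i)$ takes at most two consecutive values, so by convexity $\boldsymbol Y^-$ minimizes this expectation for every $i$. Since $\boldsymbol c\geqslant\boldsymbol 0$, both extreme values of $\widehat\Phi$ that $\widehat Z^{pq}$ allows at a given $\boldsymbol x$ are attained in $\operatorname{conv}(Z^{pq})$. This proves the claim.

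The set $X_{\boldsymbol c}$ is the union, over all paths from $0$ to $n+1$, of the Minkowski sum of the sets $Z^{pq}$ along the path. As $\widehat Z$ is convex, $\operatorname{conv}(X_{\boldsymbol c})\subseteq\widehat Z$. For the reverse inclusion, decompose $\boldsymbol\lambda$ into paths and use the fact that convex hulls commute with Minkowski sums. ∎

The term-wise LP alone is not exact. Take $n=4$, $k=3$, $r=10$, $\boldsymbol\ell=\boldsymbol 1$ and $\boldsymbol c=\boldsymbol 1$, at $\boldsymbol x=(1,5.5,5.5,1)$ and $\boldsymbol z=(\frac12,1,1,1)$. The term-wise lower bound is $\frac12+10$. In any distribution on vertices with this mean, $x_2x_3$ equals $1,10,100$ with probabilities $\theta,1-2\theta,\theta$ for some $\theta$. The least expectation of $(1+z_1)x_2x_3$ is then $15+72\theta$, so the hull gives $15$.

## 3 Optimality of the formulations

We now show that, for general signs, the better of the treewidth formulation and $\mathfrak F^{fold}$ is optimal up to a constant factor in the exponent.

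**Theorem 3.1.** *There are absolute constants* $\gamma,\Gamma>0$ *such that, for all* $2\leqslant k\leqslant n$, $r>1$ *and* $\boldsymbol\ell>\boldsymbol 0$,

$$2^{\gamma(\mu+\log n)}\leqslant\max_{\boldsymbol c}\operatorname{xc}(\operatorname{conv}(X_{\boldsymbol c}))\leqslant\operatorname{xc}(\operatorname{conv}(X))\leqslant2^{\Gamma(\mu+\log n)} .$$

The proof reads the folded array as a computation in which the columns are time steps. One bit per row would give only the exponent $\min\{k,n/k\}$. To gain the factor $\log k$, we use the heights as memory. Heights change slowly, so this memory is slow. However, the factorization $r^{G+\beta}=r^Gr^\beta$ lets a bit cross an unknown height difference $G$ in constant time.

### 3.1 Faces that execute programs

Consider a line of $L$ *cells*. Cell $q$ holds a bit $\beta_q$ and an integer counter $H_q$, both initially zero. There are five instructions.

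| Instruction | Cells used | Effect |
|---|---|---|
| guess | $q$ | replace $\beta_q$ by an arbitrary bit |
| count | $q$ | add $\beta_q$ to $H_q$, or subtract it, as prescribed |
| compare | $q,q+1$ | require $(\beta_q,\beta_{q+1})\in R$, for a prescribed $R\subseteq\{0,1\}^2$ |
| test | $q,q+1$ | require $H_{q+1}=H_q+\beta_q$ |
| nor | $q-1,q,q+1$ | replace $\beta_q$ by $(1-\beta_{q-1})(1-\beta_{q+1})$ |

A *program* is a fixed sequence of steps, each consisting of instructions that use disjoint cells. A *run* is a choice of the guessed bits that meets every requirement. Its *trace* lists the bits of all cells after every step.

The counters resemble the blind counters of [15]. Nondeterministic counter machines have also been used to prove hardness of flow problems [16].

**Lemma 3.2.** *Suppose a program has* $L\leqslant\frac12\lfloor n/k\rfloor$ *cells and at most* $\frac1{40}\lfloor k/2\rfloor$ *steps. Then* $\operatorname{conv}(X)$ *has a face, possibly empty, whose vertices are mapped onto the set of traces by an affine function of* $\boldsymbol x$.

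*Proof.* We construct a decreasing sequence of faces. Call a function on the vertices of the current face *available* if it is the restriction of an affine function of $(\boldsymbol x,\boldsymbol z,\widehat{\boldsymbol\varphi})$. The zeros of a nonnegative available function are the vertices of a subface. In particular, any $y_j$ or $z_j$ can be fixed to 0 or 1.

*The initial face.* Fix $\boldsymbol z=\boldsymbol 1$, so that each $r^{y(W_i)}$ is available by (1). For integers $s$ and $s_0$, strict convexity gives

$$r^s-r^{s_0}-\tfrac12\big(r^{s_0+1}-r^{s_0-1}\big)(s-s_0)\geqslant0,\tag{3}$$

with equality only at $s=s_0$. Hence we may impose any equation $y(W_i)=s_0$.

Put $T=\lfloor k/2\rfloor$, and impose $h_a(k)=T$ for $a\leqslant2L$. This leaves the first $T$ columns of these rows unrestricted, since the other $k-T\geqslant T$ columns can complete each total. By (2), the *gap*

$$d_a(t)=h_{a+1}(t)-h_a(t)\qquad(a<2L,\ t\leqslant T)$$

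is a window sum minus $T$. Thus $r^{d_a(t)}$ is available, and $d_a(t)$ can be fixed to any integer.

*The invariant.* Write $\doteq$ for equality on the current face up to a known additive constant. Cell $q$ occupies rows $2q-1$ and $2q$, and each step occupies 40 columns. After each step we maintain the following properties.

1. The patterns allowed in the processed columns correspond to the runs so far. The remaining columns up to $T$ are unrestricted.
2. Each bit that has occurred is an entry of $\boldsymbol y$ or the constant 0.
3. The current heights satisfy $h_{2q-1}\doteq H_q$ and $h_{2q}\doteq H_q+\beta_q$.

Entries of the processed columns that are not mentioned below are fixed to zero. Instructions in the same step use disjoint rows, so they can be treated separately.

*The basic move.* Suppose that the gap inside cell $q$ satisfies $d_{2q-1}\doteq p\beta$, where $\beta=\beta_q$ and $p\in\{1,2\}$. In the next column, fix one of the cell's two entries to zero and call the other $\eta$. The gap becomes $p\beta\pm\eta$ up to a constant, so

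$$r^{p\beta\pm\eta}=\big(1+(r^p-1)\beta\big)\big(1+(r^{\pm1}-1)\eta\big)$$

is available. Since $\beta$ and $\eta$ are available, so is $\beta\eta$. Both $\beta+\eta-2\beta\eta$ and $1-\beta-\eta+2\beta\eta$ are nonnegative, so we may impose either $\eta=\beta$ or $\eta=1-\beta$. Up to a constant, this *raises* or *lowers* the height of the chosen row by $\beta$. Every move below starts with $p\in\{1,2\}$.

*Guess.* Lower row $2q$, so that both heights of the cell are $\doteq H_q$. Leave the next entry of row $2q$ free. It is the new bit.

*Count.* To add, raise row $2q$ and then row $2q-1$. To subtract, lower row $2q-1$ and then row $2q$.

*Compare.* Let $\beta=\beta_q$ and $\beta'=\beta_{q+1}$. Let $G$ be the current gap $d_{2q}$ between the two cells, which may vary from vertex to vertex. In four successive columns, raise row $2q$, lower row $2q+1$, lower row $2q$ and raise row $2q+1$. This restores property 3. Up to constants, the gap passes through

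$$G-\beta,\qquad G-\beta-\beta',\qquad G-\beta',\qquad G .$$

The functions $r^{-\beta},r^{-\beta-\beta'},r^{-\beta'},1$ span all functions on $\{0,1\}^2$. Therefore

$$r^G\cdot\mathbb 1[(\beta,\beta')\notin R]$$

is available. It is nonnegative, and it vanishes exactly when $(\beta,\beta')\in R$.

*Test.* We have $d_{2q}\doteq H_{q+1}-H_q-\beta_q$, and this gap can be fixed using (3).

*Nor.* Take $(i,j)=(1,1),(1,0),(0,1),(0,0)$ in turn. Guess a bit $e_{ij}$ in cell $q$, and use two comparisons to require that $e_{ij}=1$ implies $\beta_{q-1}=i$ and $\beta_{q+1}=j$. Then $1-\sum_{i,j}e_{ij}$ is available and nonnegative. On its zero set, $e_{ij}$ is the indicator of $(\beta_{q-1},\beta_{q+1})=(i,j)$. The cell is left holding $e_{00}$, as required.

The last instruction is the longest and takes $4(2+4+4)=40$ columns. Each construction imposes exactly the stated instruction and restricts no later column. The invariant is therefore preserved, and properties 1 and 2 give the lemma. ∎

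### 3.2 A program for the Beneš network

Let $N\geqslant 4$ be a power of two and let $\Sigma=\{0,1\}^\kappa$. Consider an array of $N$ symbols from $\Sigma$, with addresses $0,\dots,N-1$.

A *round of stride* $2^j$ pairs the addresses that differ only in the binary digit of weight $2^j$. Each pair is a *switch*. A switch replaces its two symbols by two guessed symbols, and requires the quadruple of old and new symbols to lie in a prescribed subset of $\Sigma^4$. The subset may depend on the switch.

A *pass* consists of rounds of strides $N/2,\dots,2,1,2,\dots,N/2$. Beneš's theorem [17, 18] states that any permutation of the array is realized by a pass in which each switch either keeps or exchanges its symbols. These settings can be found in polynomial time.

**Lemma 3.3.** *Fix* $\kappa$ *and the number of passes, and let* $b\leqslant N$ *be a power of two. There is a program with* $O(N/b)$ *cells and* $O(N+b\,2^{\kappa b}\log N)$ *steps that guesses the initial array and performs the passes. For every switch and every* $\alpha\in\Sigma^4$, *a fixed coordinate of the trace indicates whether the quadruple at that switch equals* $\alpha$.

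*Proof.* We build Boolean operations, then memory, then rounds.

*Boolean operations.* Call every fourth cell a *register* and the other cells *helpers*. Helpers never count, so their counters stay zero. A guess followed by a comparison sets a bit to a constant, or to a neighboring bit or its negation. A comparison can also require a bit to be zero. To require that a register's counter is zero, set the preceding helper's bit to zero and apply test.

Let two consecutive registers hold $\beta$ and $\beta'$. Copy these bits into the outer two of the three helpers between them. Applying nor to the middle helper produces their NOR. Applying nor next to each outer helper, and then to the middle one again, produces $1-(\beta\oplus\beta')$.

Either register can therefore be overwritten by the NOR or the XOR of the two. Three XORs exchange the two bits, as in the classical planar crossover [19]. It follows that any fixed Boolean circuit can be evaluated in $O(1)$ steps on a bounded block of registers with enough scratch space. None of these operations changes a counter.

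*Memory.* Group the cells into $N/b$ *processors*, each containing a sufficiently large constant number of registers. Successive processors store successive blocks of $b$ symbols. A processor uses the counters of two of its registers. It keeps its $\kappa b$ bits $w_i$ as the number $\sum_i2^iw_i$ in the first counter, while the second is zero.

To access the memory, do the following for $i=0,\dots,\kappa b-1$. Guess a bit $w_i'$ and subtract it $2^i$ times from the first counter. Then add a bit $w_i''$ to the second counter $2^i$ times. At the end, require the first counter to be zero, and exchange the roles of the two counters.

Uniqueness of binary expansions forces $w_i'=w_i$ for all $i$. To read, take $w_i''=w_i'$ and copy the desired bits into spare registers. To write, take $w_i''$ from spare registers at the desired positions. A prescribed symbol can thus be read or written in $O(2^{\kappa b})$ steps, in all processors at once. Guessing and storing the initial array takes $O(b\,2^{\kappa b})$ steps.

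*Rounds.* A processor that holds both symbols of a switch in registers executes that switch in $O(1)$ steps. It guesses the new symbols, computes the $|\Sigma|^4$ indicators, and requires those of the forbidden quadruples to vanish.

If $2^j<b$, every switch lies within one processor, and the round takes $O(b\,2^{\kappa b})$ steps.

If $2^j\geqslant b$, paired symbols have the same offset in processors at distance $2^j/b$. Treat the $b$ offsets in turn:

1. Every processor reads its symbol at that offset into a buffer of registers.
2. All buffers are shifted down by $2^j/b$ processors.
3. The lower processor of each pair, having kept a copy of its own symbol, executes the switch.
4. The new upper symbols are shifted back, and all new symbols are written.

Shifting all buffers by one processor takes $O(1)$ steps, using a second buffer and treating even and odd neighboring pairs separately. The round therefore takes $O(b\,2^{\kappa b}+2^j)$ steps.

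A pass has fewer than $2\log N$ rounds. As in the usual simulation of hypercube algorithms on a line [18], its strides sum to less than $2N$. This gives the stated bound. ∎

### 3.3 The lower bound

A graph is *$K$-routable* if it has $2K+1$ terminal nodes such that any collection of disjoint pairs of terminals can be joined by edge-disjoint paths. We use the following result, in its nonnegative-rank form.

**Theorem 3.4** (Göös, Jain and Watson [10, Theorem 3 and Sections 2.1 and 5]). *Let* $\Sigma=\{0,1\}^3$. *There is a function* $g:\Sigma\times\Sigma\to\{0,1\}$ *with the following property. Take a connected* $K$*-routable graph with edge set* $E$, *whose nodes carry 0/1 labels with odd sum. For* $\boldsymbol\xi,\boldsymbol\zeta\in\Sigma^E$, *let* $\nu(\boldsymbol\xi,\boldsymbol\zeta)$ *count the nodes* $v$ *at which* $\sum_{e\ni v}g(\xi_e,\zeta_e)$ *differs from the label of* $v$ *modulo 2. Then the matrix* $\nu(\boldsymbol\xi,\boldsymbol\zeta)-1$ *is nonnegative and has nonnegative rank* $2^{\Omega(K)}$.

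*Proof of Theorem 3.1.* The last inequality follows from Theorem 2.1 and the $O(n4^k)$ formulation. The middle one holds because $X_{\boldsymbol c}$ is a linear image of $X$.

For the first inequality, dimension gives $\operatorname{xc}(\operatorname{conv}(X_{\boldsymbol c}))\geqslant2n$. It is therefore enough to prove a bound $2^{\Omega(\mu)}$ when $\mu\geqslant C\log n$, for a large absolute constant $C$.

*Parameters.* Take $\kappa=3$ and a single pass that allows all quadruples. Let $b$ be the largest power of two with $2^{\kappa b}\leqslant\sqrt k$. Let $N$ be the largest power of two with $N\leqslant\varepsilon\mu$. Here $\varepsilon$ is a small absolute constant, and $C$ is chosen after $\varepsilon$.

Since $k\geqslant\mu\geqslant C\log n$, both $k$ and $N$ are large, $b=\Theta(\log k)$ and $b\leqslant N$. The program of Lemma 3.3 has

$$O(\varepsilon n/k)\ \text{ cells}\qquad\text{and}\qquad O(\varepsilon k+\sqrt k\log^2k)\ \text{ steps}.$$

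Lemma 3.2 thus applies and gives a face $F$.

*The graph.* Take a node for each switch, and an input node and an output node for each address. For each address, draw a path from its input, through its switches in order, to its output. The edges correspond to the guessed symbols, so every $\boldsymbol\xi\in\Sigma^E$ occurs at some vertex of $F$.

This graph is connected. It is $(N/2-1)$-routable, with any $N-1$ inputs as terminals. Indeed, assign each terminal pair its own switch in the last round. Beneš's theorem routes all pairs to the outputs of their switches along edge-disjoint paths, and the two paths of a pair meet at that switch. The use of butterfly-type graphs for routability is already noted in [10].

*The slack matrix.* Label one node 1 and the others 0. For fixed $\boldsymbol\zeta$, whether a node is counted by $\nu(\boldsymbol\xi,\boldsymbol\zeta)$ depends only on the quadruple at one switch. By Lemmas 3.2 and 3.3, $\nu(\boldsymbol\xi,\boldsymbol\zeta)-1$ is then an affine function of $\boldsymbol x$ on the vertices of $F$, and it is nonnegative there. Theorem 3.4 gives

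$$\operatorname{xc}(\operatorname{Proj}_{\boldsymbol x}F)\geqslant2^{\Omega(N)}-1=2^{\Omega(\mu)}.$$

*A single sum.* The face $F$ is exposed by a valid inequality $\sum_ic_i\widehat\varphi_i+A(\boldsymbol x,\boldsymbol z)\geqslant0$, with $A$ affine. For this $\boldsymbol c$, the inequality $\widehat\Phi+A(\boldsymbol x,\boldsymbol z)\geqslant0$ exposes a face of $\operatorname{conv}(X_{\boldsymbol c})$ with the same projection onto $\boldsymbol x$. Hence $\operatorname{xc}(\operatorname{conv}(X_{\boldsymbol c}))\geqslant2^{\Omega(\mu)}$. ∎

## 4 Consequences and Conclusions

A minimum is at most a geometric mean, so $\mu\leqslant\sqrt{n\log n}$. This is attained up to a constant factor at $k=\lceil\sqrt{n\log n}\,\rceil$. Table 1 shows the resulting sizes. The worst-case size is polynomial exactly when $\min\{k/\log n,\ n/k\}$ stays bounded.

**Table 1.** Sizes of exact formulations for coefficients of arbitrary sign.

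| Window length $k$ | Treewidth formulation | Optimal worst-case size |
|---|---|---|
| $\log n$ | $n^{\Theta(1)}$ | $n^{\Theta(1)}$ |
| $n^{1/3}$ | $2^{\Theta(n^{1/3})}$ | $2^{\Theta(n^{1/3})}$ |
| $\sqrt{n\log n}$ | $2^{\Theta(\sqrt{n\log n})}$ | $2^{\Theta(\sqrt{n\log n})}$ |
| $n^{2/3}$ | $2^{\Theta(n^{2/3})}$ | $2^{\Theta(n^{1/3}\log n)}$ |
| $n/10$ | $2^{\Theta(n)}$ | $n^{\Theta(1)}$ |

For suitable lower bounds on the variables, the worst case is reached by changing only the signs in the test function of [1].

**Corollary 4.1.** *For all* $n$, $k$ *and* $r>1$, *there are* $\boldsymbol\ell\in(0,1)^n$ *and* $\boldsymbol c\in\{-1,1\}^{n-k+1}$ *with* $\operatorname{xc}(\operatorname{conv}(X_{\boldsymbol c}))=2^{\Theta(\mu+\log n)}$.

*Proof.* Start with $\boldsymbol\ell=\boldsymbol 1$ and a maximizer $\boldsymbol c^*$ in Theorem 3.1. For another vector $\boldsymbol c'$, evaluate the facet slacks of $\operatorname{conv}(X_{\boldsymbol c^*})$ at the vertices of $\operatorname{conv}(X_{\boldsymbol c'})$. Shift each inequality so that its least slack is zero. The resulting matrix depends continuously on $\boldsymbol c'$, and at $\boldsymbol c^*$ it is the slack matrix.

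Matrices of nonnegative rank at most a given number form a closed set, as one sees by normalizing the factors. A sufficiently small perturbation therefore lowers the extension complexity by at most one. Choose such a $\boldsymbol c'$ with no zero entry.

Now set $\ell_1=\dots=\ell_{k-1}=1$, and solve $\prod_{j\in W_i}\ell_j=|c_i'|$ successively for the other bounds. Take $c_i=\operatorname{sign}(c_i')$. By (1), the hull is unchanged in the coordinates $(\boldsymbol y,\boldsymbol z,\widehat\Phi)$. Finally, multiplying $\boldsymbol\ell$ by a small positive constant only rescales $\widehat\Phi$. ∎

The same construction bounds the running time of arbitrary algorithms.

**Corollary 4.2.** *Fix a rational* $r>1$. *Consider minimizing* $\Phi_{\boldsymbol c}$ *plus a linear function over* $[1,r]^n\times\{0,1\}^n$, *with* $k$ *and the rational coefficients as input. This problem is NP-hard, and it can be solved in time* $2^{O(\sqrt{n\log n})}$ *times a polynomial in the input length. Under the Exponential Time Hypothesis, the exponent cannot be replaced by* $o(\sqrt{n\log n})$.

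*Proof.* For the algorithm, compute a shortest path in the smaller of the treewidth network and the network of $\mathfrak F^{fold}$.

For hardness, we use 3-coloring of $N$-node graphs of maximum degree four. This problem is NP-hard, and it has no $2^{o(N)}$ algorithm under the hypothesis [20, 21]. Pad $N$ to a power of two, and split the edges greedily into at most seven matchings.

Take $\kappa=4$, so that each address holds a *home* color and a *traveling* color. Use one pass per matching. Every switch requires its home colors to be among the three legal colors and leaves them unchanged. The first round resets the traveling colors to the home colors before routing them. The pass routes the traveling colors by the permutation that exchanges matched addresses. The last round requires the two colors at each matched address to differ. A run exists exactly when the graph is 3-colorable.

Choose $k=CN$ and $n=k\lceil CN/\log N\rceil$ for a large integer constant $C$, and choose $b$ as before. Then Lemmas 3.2 and 3.3 apply, and $\sqrt{n\log n}=O(N)$.

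The proof of Lemma 3.2 constructs, in polynomial time, rational affine functions $f_1,\dots,f_s$ that define the face. Each is nonnegative at the vertices where its predecessors vanish. Scale them to take integer values at all vertices, bounded in absolute value by some $B$ of polynomial bit length. Then

$$f=\sum_{i=1}^s(B+2)^{s-i}f_i$$

vanishes on the face. It is positive at every other vertex, because its first nonzero summand is positive and outweighs the rest. Thus $\min f=0$ exactly when the graph is 3-colorable, and $f$ has the required form up to an additive constant. ∎

**Summary.** Sliding-window sums of MIMFs on positive constant-ratio boxes have polynomial-size hull formulations when the coefficients are nonnegative. For general signs, we determined the optimal worst-case size for every window length, up to a constant factor in the exponent. These results concern exact formulations and are asymptotic. The hard instances use data of widely varying magnitudes, so they do not conflict with the small LP gaps reported in [1] for $k=4$. The sizes needed for approximate hulls, and for sums that mix several window lengths, remain to be determined.

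## References

1. H. Nagarajan, K. Sundar, H. Hijazi and R. Bent. Convex hull formulations for mixed-integer multilinear functions. arXiv:1807.11007, 2018.
2. A. D. Rikun. A convex envelope formula for multilinear functions. *J. Global Optim.* 10, 1997.
3. M. Tawarmalani, J.-P. P. Richard and C. Xiong. Explicit convex and concave envelopes through polyhedral subdivisions. *Math. Program.* 138, 2013.
4. W. Adams, A. Gupte and Y. Xu. Error bounds for monomial convexification in polynomial optimization. arXiv:1704.00424.
5. Y. Xu, W. Adams and A. Gupte. Polyhedral analysis of symmetric multilinear polynomials over box constraints. arXiv:2012.06394.
6. D. Bienstock and G. Muñoz. LP formulations for polynomial optimization problems. *SIAM J. Optim.* 28, 2018.
7. A. Del Pia and A. Khajavirad. A polynomial-size extended formulation for the multilinear polytope of beta-acyclic hypergraphs. arXiv:2212.11239.
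8. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.* 43, 1991.
9. P. Aboulker, S. Fiorini, T. Huynh, M. Macchia and J. Seif. Extension complexity of the correlation polytope. arXiv:1806.00541.
10. M. Göös, R. Jain and T. Watson. Extension complexity of independent set polytopes. *SIAM J. Comput.* 47, 2018. Numbering as in arXiv:1604.07062.
11. R. K. Martin, R. L. Rardin and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Oper. Res.* 38, 1990.
12. E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.* 89, 1998.
13. V. Kaibel and A. Loos. Branched polyhedral systems. *IPCO*, 2010.
14. W. G. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.* 20, 1949.
15. S. A. Greibach. Remarks on blind and partially blind one-way multicounter machines. *Theoret. Comput. Sci.* 7, 1978.
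16. H. L. Bodlaender, G. Cornelissen and M. van der Wegen. Problems hard for treewidth but easy for stable gonality. *WG*, 2022.
17. V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic.* Academic Press, 1965.
18. F. T. Leighton. *Introduction to Parallel Algorithms and Architectures.* Morgan Kaufmann, 1992.
19. W. F. McColl. Planar crossovers. *IEEE Trans. Comput.* 30, 1981.
20. M. R. Garey, D. S. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1, 1976.
21. R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.
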